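# Subgradients of the Fitzpatrick Function via Contact Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eberhard and Borwein conjectured that the subdifferential of the Fitzpatrick function $\mathcal F_T$ is the closed convex hull of the points of Graph $T$ at which the defining supremum is attained. We determine how far this is true for maximal monotone operators on a reflexive Banach space $X$. Off the graph the formula fails already for $X=\mathbf R$. It holds at all graph points of all such operators if and only if $X$ is finite dimensional. If $X$ is separable and $\operatorname{dom}\mathcal F_T$ has interior points, it holds on the graph outside a $\sigma$-porous set. However, every separable infinite dimensional $X$ carries a smooth, Lipschitz, strictly monotone operator for which it fails at every graph point, and another for which the supremum is attained nowhere off the graph. An operator for which it fails wherever $\partial\mathcal F_T$ is nonempty exists if and only if $X$ is nonseparable. A version using approximate maximisers holds at every graph point with no further hypothesis.

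*Mathematics Subject Classification:* 47H05, 49J52, 46B10, 46B26.
*Keywords and Phrases:* Fitzpatrick function, maximal monotone operators, subdifferential, porosity.

## 1 Introduction

Representative functions bring convex analysis to bear on monotone operators. They have been very successful in questions of maximality and much less so in questions of differentiability; see [1] and [4]. One obstacle is that the graph of an operator is a thin set, about which the generic differentiability theorems for convex functions say nothing. Another is the lack of a usable description of the subgradients. In this paper we address both for a maximal monotone operator $T:X\rightrightarrows X^*$ on a reflexive space and its *Fitzpatrick function* [6],

$$\mathcal F_T(x,x^*):=\sup_{(a,a^*)\in\operatorname{Graph}T}\{\langle x,a^*\rangle+\langle a,x^*\rangle-\langle a,a^*\rangle\}.$$

For $z=(x,x^*)$ let $C_T(z)$ be the set of *contact points*, that is, the graph points at which this supremum is attained. Eberhard and Borwein [4, Proposition 5] showed that, up to transposition, these are exactly the subgradients of $\mathcal F_T$ at $z$ that lie in the graph. Immediately after that result they conjectured that

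$$\partial\mathcal F_T(z)=\overline{\operatorname{co}}\,C_T(z).\tag{1}$$

The closest later work known to us is that of Kramkov and Sîrbu [8, Lemmas 3.4 and 4.3]. In finite dimensions, when $\operatorname{dom}\mathcal F_T$ has nonempty interior, their results give (1) in that interior. On the boundary they give (1) with the normal cone to the domain added. In infinite dimensions there are general formulas for the subdifferential of a supremum in terms of approximate maximisers. That of Valadier [13] assumes continuity at the point, while that of Hantoute, López and Zălinescu [7] involves normal cones to finite dimensional sections of the domain.

An elementary example on the line shows that the normal cone cannot be omitted in general. The case that matters for the single-valuedness results of [4], however, is $z\in M:=\operatorname{Graph}T$. There we show that maximal monotonicity makes both continuity and normal cones unnecessary:

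$$\partial\mathcal F_T(x,x^*)=\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\,\{(a,a^*)\in M\mid\langle a-x,a^*-x^*\rangle\le\varepsilon\}\qquad\text{for all }(x,x^*)\in M.$$

One may put $\varepsilon=0$ here, for all maximal monotone $T$, if and only if $\dim X<\infty$.

When $X$ is separable and $\operatorname{int}\operatorname{dom}\mathcal F_T\ne\emptyset$, we prove that the stronger identity

$$\partial\mathcal F_T(z)=C_T(z)\tag{2}$$

holds for all $z\in M$ outside a set that is $\sigma$-porous *in $M$*. For strictly monotone $T$ with $\mathcal F_T$ finite, this gives a generic converse to the single-valuedness criterion of [4, Theorem 7].

Without the interior condition, two extreme kinds of failure occur in every separable infinite dimensional reflexive space, and both occur for $C^\infty$, Lipschitz, strictly monotone operators. For one operator (1) fails at every point of $M$. For another, $C_T(z)=\emptyset$ for all $z\notin M$, so (1) fails at every point of the nonempty set $\operatorname{dom}\partial\mathcal F_T\setminus M$. Finally we show that a maximal monotone operator for which (1) fails on all of $\operatorname{dom}\partial\mathcal F_T$ exists precisely when $X$ is nonseparable.

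## 2 The Subdifferential of the Fitzpatrick Function on the Graph

Throughout, $X$ is a real reflexive Banach space and $M$ denotes the graph of the operator $T$ under discussion. We give $E:=X\times X^*$ the norm $(\|x\|^2+\|x^*\|^2)^{1/2}$ and put

$$[(x,x^*),(y,y^*)]:=\langle x,y^*\rangle+\langle y,x^*\rangle,\qquad q(x,x^*):=\langle x,x^*\rangle .$$

The pairing identifies $E^*$ isometrically with $E$. Subdifferentials are therefore subsets of $E$, and no transpose is needed. We have

$$[z,z]=2q(z),\qquad q(z-w)=q(z)-[z,w]+q(w),\qquad |q(z)|\le\tfrac12\|z\|^2 .$$

Monotonicity means that $q(m-m')\ge0$ for $m,m'\in M$. Since

$$\mathcal F_T(z)=\sup_{m\in M}\{[z,m]-q(m)\}=q(z)-\inf_{m\in M}q(z-m),\tag{3}$$

we have $\mathcal F_T=q$ on $M$. We call $T$ *strictly monotone* if $\langle x-y,x^*-y^*\rangle>0$ for graph points with $x\ne y$. Standard facts about convex functions and monotone operators may be found in [10], and those about Banach spaces in [5].

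**Definition 1** *For $z\in E$ and $\varepsilon\ge0$ let*

$$C_T^\varepsilon(z):=\{m\in M\mid [z,m]-q(m)\ge\mathcal F_T(z)-\varepsilon\},\qquad C_T(z):=C_T^0(z).$$

For $z\in M$ this reads $C_T^\varepsilon(z)=\{m\in M\mid q(m-z)\le\varepsilon\}$. By (3), translating $M$ and $z$ by the same vector translates $C^\varepsilon_T(z)$, $\partial\mathcal F_T(z)$ and $\operatorname{dom}\mathcal F_T$ by that vector. So a given graph point may be moved to the origin. In that position $q\ge0$ on $M$ and $\mathcal F_T\ge0=\mathcal F_T(0)$.

**Lemma 2** *Let $T$ be maximal monotone.*

1. *For every $z\in E$ we have $\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\,C_T^\varepsilon(z)\subseteq\partial\mathcal F_T(z)$ and $\partial\mathcal F_T(z)\cap M=C_T(z)$.*
2. *If $0\in M$ and $w\in\partial\mathcal F_T(0)$, then*
$$[w,m]\le q(m)\quad\text{for all }m\in M.\tag{4}$$
*Consequently $\mathcal F_T(w)=0$, and either $w\in M$ or $q(w)<0$.*

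**Proof.** If $m\in C_T^\varepsilon(z)$ then $\mathcal F_T(y)\ge\mathcal F_T(z)-\varepsilon+[y-z,m]$ for all $y$. This inequality passes to closed convex hulls, which gives the inclusion. If $m\in\partial\mathcal F_T(z)\cap M$ then $q(m)=\mathcal F_T(m)\ge\mathcal F_T(z)+[m-z,m]$, so $m\in C_T(z)$.

Inequality (4) is the subgradient inequality at $m$. It gives $\mathcal F_T(w)\le0$ and $q(m-w)\ge q(w)$ for all $m\in M$. If $q(w)\ge0$, maximality gives $w\in M$. ■

Thus (2) is equivalent to $\partial\mathcal F_T(z)\subseteq M$, and it implies (1). Off the graph, even the inclusion in part 1 can be strict.

**Example 3** Let $T(a)=-1/a^2$ for $a>0$. This is the subdifferential of the closed convex function $1/a$ on $(0,\infty)$, and

$$\mathcal F_T(x,x^*)=\sup_{a>0}\{ax^*+1/a-x/a^2\}.$$

At $z=(\frac12,0)$ the expression in braces is $\frac12-\frac12(1-1/a)^2$. So the sets $C_T^\varepsilon(z)$ shrink to the single contact point $(1,-1)$. But $\mathcal F_T(x,x^*)=+\infty$ when $x^*>0$, and hence $(1+s,-1)\in\partial\mathcal F_T(z)$ for all $s\ge0$.

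On the graph we can do better, because distant points can be pulled towards the base point. The next lemma is an instance of the Brøndsted–Rockafellar property of enlargements (compare [3]). We derive it from the following form of Rockafellar's surjectivity theorem [12]: if $T$ is maximal monotone on a reflexive space, then for each $p\in E$ there is $y\in M$ with $q(y-p)=-\frac12\|y-p\|^2$.

**Lemma 4** *Let $T$ be maximal monotone with $0\in M$. For $m\in M$ and $0<t<1$ there is $y\in M$ such that*

$$q(y)\le t\,q(m)\qquad\text{and}\qquad\|y-tm\|^2\le2t\,q(m).$$

**Proof.** Choose $y$ as above for $p=tm$. Then

$$(1-t)q(y)+t\,q(y-m)=q(y-tm)+t(1-t)q(m)=-\tfrac12\|y-tm\|^2+t(1-t)q(m).$$

Both terms on the left are nonnegative, and the two estimates follow. ■

**Theorem 5** *Let $T$ be maximal monotone and $z\in M$. Then*

$$\partial\mathcal F_T(z)=\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\,C_T^\varepsilon(z).$$

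**Proof.** Take $z=0$ and suppose $w\notin\overline{\operatorname{co}}\,C_T^\varepsilon(0)$ for some $\varepsilon>0$. By Lemma 2 it suffices to show that $w\notin\partial\mathcal F_T(0)$. Choose $h\in E$ with

$$0\le\sigma:=\sup\{[h,m]\mid m\in C_T^\varepsilon(0)\}<[h,w],$$

and put $s:=\varepsilon/(\sigma+\|h\|\sqrt{2\varepsilon})$.

Let $m\in M$. If $q(m)\le\varepsilon$ then $s[h,m]-q(m)\le s\sigma$. If $q(m)>\varepsilon$, Lemma 4 with $t=\varepsilon/q(m)$ gives a point of $C^\varepsilon_T(0)$ within $\sqrt{2\varepsilon}$ of $tm$. Hence $t[h,m]\le\sigma+\|h\|\sqrt{2\varepsilon}$, which says that $s[h,m]-q(m)\le0$.

Therefore $\mathcal F_T(sh)\le s\sigma<[sh,w]$, and $w$ is not a subgradient at $0$. ■

## 3 The Exact Formula and Finite Dimensionality

The sets $C_T^\varepsilon(z)$ may be unbounded, so compactness alone does not allow us to put $\varepsilon=0$. Lemma 4 supplies what is missing: in finite dimensions, their directions of unboundedness are rays of true contact points.

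**Theorem 6** *Let $X$ be finite dimensional and $T$ maximal monotone. Then (1) holds at every $z\in M$.*

**Proof.** Take $z=0$ and abbreviate $C^\varepsilon:=C_T^\varepsilon(0)$ and $C:=C_T(0)$. Let

$$N:=\{\ell\in M\mid[\ell,m]=0\text{ for all }m\in M\}.$$

For $\ell\in\operatorname{span}N$ and $m,m'\in M$ we have $q(m+\ell-m')=q(m-m')\ge0$, so $m+\ell\in M$ by maximality. Thus $N$ is a subspace and $C^\varepsilon+N=C^\varepsilon$ for all $\varepsilon\ge0$. Fix a linear complement $E_1$ of $N$ and consider the compact set

$$\Sigma:=\{r\in E_1\mid\|r\|=1\text{ and }sr\in C\text{ for all }s\ge0\}.$$

Suppose $m_k\in C^1\cap E_1$, $\|m_k\|\to\infty$ and $m_k/\|m_k\|\to r$. For $s>0$, Lemma 4 with $t=s/\|m_k\|$ gives points $y_k\in M$ with $y_k\to sr$ and $q(y_k)\to0$. As $M$ is closed, $r\in\Sigma$.

Call $h\in E$ *admissible* if $[h,\cdot]$ vanishes on $N$ and is strictly negative on $\Sigma$. By the previous paragraph, for admissible $h$ the sets

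$$\{m\in C^1\cap E_1\mid[h,m]\ge c\},\qquad c\in\mathbf R,\tag{5}$$

are bounded. In particular the support function $\sigma(h):=\sup_{m\in C}[h,m]$ is finite at such $h$.

We claim that an admissible vector exists. For $r\in\Sigma$, $m\in M$ and $s>0$ we have $0\le q(m-sr)=q(m)-s[r,m]$, so $[r,m]\le0$. If a convex combination of points of $\Sigma$ with positive weights were zero, each of those points would annihilate $M$. They would then lie in $N\cap E_1=\{0\}$, which is impossible. So $0\notin\operatorname{co}\Sigma$, and separation in $E_1$ gives an admissible $p$. (If $\Sigma=\emptyset$, take $p=0$.)

Now let $w\in\partial\mathcal F_T(0)$ and let $h$ be admissible. Theorem 5 gives $m_k\in C^{1/k}\cap E_1$ with $[h,m_k]\ge[h,w]-1/k$. By (5) a subsequence converges, and its limit lies in $C$. Hence $[h,w]\le\sigma(h)$.

Finally let $h$ be any vector with $\sigma(h)<\infty$. Then $[h,\cdot]$ vanishes on $N$ and is nonpositive on $\Sigma$, so $h+\eta p$ is admissible for every $\eta>0$. Thus $[h+\eta p,w]\le\sigma(h)+\eta\sigma(p)$. Letting $\eta\downarrow0$ gives $[h,w]\le\sigma(h)$, and so $w\in\overline{\operatorname{co}}\,C$. The reverse inclusion is in Lemma 2. ■

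The following example proves the converse. It is also the building block for Section 6.

**Proposition 7** *Let $X$ be infinite dimensional. There is a continuous convex function $g\ge0$ on $X$, with $g(0)=0$, such that $T=\partial g$ has the following properties. The function $\mathcal F_T$ is finite everywhere, and there are $w\in E$ and bounded sequences $k_j^+,k_j^-\in M$ with*

$$q(k_j^\pm)\to0,\qquad\tfrac12(k_j^++k_j^-)=w\notin\overline{\operatorname{co}}\,C_T(0).$$

*In particular $w\in\partial\mathcal F_T(0)$, and (1) fails at $0\in M$.*

**Proof.** Take a normalised basic sequence $(e_j^*)_{j\ge0}$ in $X^*$. By reflexivity it is weakly null, and its coefficient functionals extend to a bounded sequence $(e_j)$ in $X$. Write $x_j:=\langle x,e_j^*\rangle$, put $R:=3\sup_j\|e_j\|$ and define

$$g(x):=\max\Big\{0,\ \sup_{j\ge1}\big(|x_j|-x_0-1/j\big)\Big\}+(\|x\|-R)_+^2 .$$

Both $g$ and $g^*$ are finite and nonnegative. The Fenchel inequality gives $\mathcal F_T(x,x^*)\le g(x)+g^*(x^*)$, so $\mathcal F_T$ is finite. Let

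$$k_j^\pm:=\big(e_0\pm(1+1/j)e_j,\ -e_0^*\pm e_j^*\big),\qquad w:=(e_0,-e_0^*).$$

At the first component of $k_j^\pm$, both $g$ and its affine minorant $\pm x_j-x_0-1/j$ vanish. So $k_j^\pm\in M$. Also $q(k_j^\pm)=1/j$, and the midpoint of $k_j^+$ and $k_j^-$ is $w$.

Let $(a,a^*)\in C_T(0)$. Then $g(a)+g^*(a^*)=\langle a,a^*\rangle=0$, so both summands vanish. Hence $a_0\le\|a\|\le R$ and $a^*\in\partial g(0)$. For every $x$ we have $x_j\to0$, and therefore

$$\sup_{j\ge1}\big(|x_j|-1/(jt)\big)\to0\quad\text{as }t\downarrow0.$$

It follows that $g'(0;x)=\max\{0,-x_0\}$. Thus $a^*=-\beta e_0^*$ with $0\le\beta\le1$, and $\beta a_0=0$.

Consequently the continuous linear functional $(x,x^*)\mapsto x_0/R-\langle e_0,x^*\rangle$ is at most $1$ on $C_T(0)$. Its value at $w$ is $1+1/R$. ■

**Corollary 8** *A reflexive space $X$ is finite dimensional if and only if (1) holds at every graph point of every maximal monotone operator on $X$.*

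## 4 Generic Validity and Differentiability along the Graph

Suppose $z\in M$ and $z+w\in\partial\mathcal F_T(z)$. By (4), $w$ is a normal to $M$ at $z$. We now show, under an interior condition, that if $z+w\notin M$ then the graph leaves the corresponding hyperplane at a linear rate on every small scale.

**Lemma 9** *Let $T$ be maximal monotone with $\operatorname{int}\operatorname{dom}\mathcal F_T\ne\emptyset$. Let $z\in M$ and $z+w\in\partial\mathcal F_T(z)\setminus M$. Then there is an integer $n\ge\|w\|$ such that for every $\rho\in(0,1/n)$ some $y\in M$ satisfies*

$$\|y-z\|\le\rho\qquad\text{and}\qquad[w,y-z]\le-\rho/n.\tag{6}$$

**Proof.** Take $z=0$, so that $q(w)<0$ by Lemma 2. The function $\mathcal F_T$ is bounded above by some constant $a$ on a closed ball with centre $z_0$ and radius $r>0$. By (3),

$$[z_0,m]+r\|m\|\le a+1\quad\text{for all }m\in C^1_T(0).\tag{7}$$

Since $[w,w]=2q(w)<q(w)$, we can fix $\eta>0$ with

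$$[w-\eta z_0,w]+\eta(a+1)<q(w).$$

For each $\varepsilon\in(0,1]$, Theorem 5 provides $m\in C_T^\varepsilon(0)$ with $[w-\eta z_0,m]+\eta(a+1)<q(w)$. Together with (7) this gives

$$[w,m]+\eta r\|m\|<q(w)<0 .$$

In particular $\|m\|>d:=|q(w)|/\|w\|$. For $0<\rho<d$, apply Lemma 4 with $t=\rho/(2\|m\|)$. We obtain $y\in M$ with

$$\|y\|\le\rho/2+\sqrt{2\varepsilon},\qquad[w,y]\le-\eta r\rho/2+\|w\|\sqrt{2\varepsilon}.$$

The constants $\eta,r,d$ do not depend on $\varepsilon$. Given $\rho$, we may therefore choose $\varepsilon$ so small that $\|y\|\le\rho$ and $[w,y]\le-\eta r\rho/4$. Any sufficiently large $n$ now has the required property. ■

Following [4], $M$ is *strongly Proto-differentiable* at $z$ if the sets $t^{-1}(M-z)$ converge in the Attouch–Wetts sense, as $t\downarrow0$, to a closed cone $T_M(z)$.

**Proposition 10** *Let $T$ be maximal monotone with $\operatorname{int}\operatorname{dom}\mathcal F_T\ne\emptyset$. If $M$ is strongly Proto-differentiable at $z\in M$ and $T_M(z)$ is a linear subspace, then (2) holds at $z$.*

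**Proof.** Take $z=0$ and $w\in\partial\mathcal F_T(0)$. Each $k\in T_M(0)$ is a norm limit of points $k_t\in t^{-1}M$, and (4) gives $[w,k_t]\le t\,q(k_t)$. So $[w,\cdot]$ is nonpositive on the subspace $T_M(0)$, and hence zero there. For $y\in M$ we have $\operatorname{dist}(y,T_M(0))=o(\|y\|)$, so $[w,y]=o(\|y\|)$. By Lemma 9, $w\in M$. ■

In separable spaces no differentiability assumption is needed at most points.

**Definition 11** *A set $A\subseteq M$ is porous in $M$ if there are $c,\rho_0>0$ such that, for all $z\in A$ and $0<\rho<\rho_0$, some $y\in M$ satisfies $\|y-z\|\le\rho$ and $\operatorname{dist}(y,A)\ge c\rho$. A countable union of such sets is $\sigma$-porous in $M$.*

Porous sets are nowhere dense in the complete metric space $M$. So the complement of a $\sigma$-porous set contains a dense $G_\delta$ subset of $M$. The countable decomposition in the next proof is modelled on that of Preiss and Zajíček [11].

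**Theorem 12** *Let $X$ be separable and let $T$ be maximal monotone with $\operatorname{int}\operatorname{dom}\mathcal F_T\ne\emptyset$. Then the set of $z\in M$ at which (2) fails is $\sigma$-porous in $M$.*

**Proof.** Let $(p_k)$ be dense in $E$. Let $A_{n,k}$ consist of those $z\in M$ for which there is a $w$ such that

- $z+w\in\partial\mathcal F_T(z)$,
- the conclusion of Lemma 9 holds for $z$ and $w$ with the integer $n$, and
- $\|w-p_k\|<1/(8n)$.

These sets cover the exceptional set. We show that each is porous.

Take $z\in A_{n,k}$ with its vector $w$. Let $0<\rho<1/(8n)$ and choose $y$ as in (6). Suppose that some $z'\in A_{n,k}$, with vector $w'$, satisfies $\|z'-y\|<\rho/(4n^2)$. As $\|w\|\le n$,

$$[w,z-z']\ge\frac\rho n-\frac{\rho}{4n}=\frac{3\rho}{4n}.$$

On the other hand $\|z-z'\|\le2\rho$ and $\|w-w'\|<1/(4n)$. Applying (4) at $z'$ we get

$$[w,z-z']\le q(z-z')+\|w-w'\|\,\|z-z'\|\le2\rho^2+\frac{\rho}{2n}<\frac{3\rho}{4n}.$$

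This contradiction shows that $\operatorname{dist}(y,A_{n,k})\ge\rho/(4n^2)$. ■

By [4, Theorem 7], differentiability of $\mathcal F_T$ at $(x,x^*)\in M$ forces $T(x)=\{x^*\}$. We obtain a generic converse.

**Corollary 13** *Let $X$ be separable and let $T$ be maximal monotone and strictly monotone, with $\mathcal F_T$ finite everywhere. For all $(x,x^*)\in M$ outside a $\sigma$-porous subset of $M$, the function $\mathcal F_T$ is Gâteaux differentiable at $(x,x^*)$ if and only if $T(x)$ is a singleton. If $T$ is also single-valued and norm continuous on $X$, then $\mathcal F_T$ is Gâteaux differentiable at $(x,Tx)$ for a residual set of $x\in X$.*

**Proof.** Strict monotonicity gives $C_T(x,x^*)=\{x\}\times T(x)$. The function $\mathcal F_T$ is continuous, so it is Gâteaux differentiable exactly where its subdifferential is a singleton. Now apply Theorem 12. In the last case $x\mapsto(x,Tx)$ is a homeomorphism of $X$ onto $M$. ■

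Without the interior condition something still survives. The proof uses the familiar construction of a quasi-relative interior point of a separable convex set [2].

**Theorem 14** *Let $X$ be separable and $T$ maximal monotone. For every $z\in M$ and $\delta>0$ there is $z'\in E$ with*

$$\|z'-z\|<\delta\qquad\text{and}\qquad z\in\partial\mathcal F_T(z')=C_T(z').$$

**Proof.** Take $z=0$. The set $D:=\{\mathcal F_T=0\}$ of minimisers of $\mathcal F_T$ is closed and convex, and it contains $\partial\mathcal F_T(0)$ by Lemma 2. Let $(d_k)_{k\ge0}$ be dense in $D$, with $d_0=0$. Choose $\lambda_k>0$ with $\sum\lambda_k=1$ and $\sum\lambda_k\|d_k\|<\delta$, and put $z':=\sum\lambda_kd_k\in D$. Then $0\in\partial\mathcal F_T(z')$.

Let $w\in\partial\mathcal F_T(z')$. The numbers $[w,d_k-z']$ are nonpositive and their weighted sum is zero, so they all vanish. As $d_0=0$, it follows that $[w,\cdot]=0$ on $D$. The subgradient inequality at $z'$ now reads $\mathcal F_T\ge[w,\cdot]$, so $w\in\partial\mathcal F_T(0)\subseteq D$. Hence $[w,w]=0$, and Lemma 2 gives $w\in M$. ■

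## 5 Smooth Operators for which the Formula Fails

We now show that the interior condition cannot be removed from Proposition 10 or Theorem 12. We also show that the points found in Theorem 14 need not be dense in $\operatorname{dom}\mathcal F_T$. Let $(e_j)_{j\ge1}$ be the unit vectors of $\ell_2$ and let

$$K:=\{s\in\ell_2\mid|s_j|\le1/j\text{ for all }j\}.$$

**Lemma 15** *There is a function $\varphi:\ell_2\to[0,1]$ such that:*

1. *$|\varphi(s)-\varphi(s')|<\|s-s'\|$ whenever $s\ne s'$;*
2. *for $s\in K$ and $0\le t\le1$ we have $\varphi(s)=0$ and $\lim_j\varphi(s\pm te_j)=t$;*
3. *for each $J$, on the set $\{s\mid|s_j|\le1/j\text{ for all }j>J\}$ it is a $C^\infty$ function of $s_1,\dots,s_J$ alone.*

**Proof.** Let $\xi=(\xi_j)$ have independent coordinates, where $\xi_j$ has a $C^\infty$ density supported in $[-1/j,1/j]$. Put

$$\varphi_0(s):=\min\Big\{1,\ \sup_j\frac{j}{j+1}\big(|s_j|-2/j\big)_+\Big\},\qquad\varphi(s):=\mathbb E\,\varphi_0(s+\xi).$$

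Then $|\varphi(s)-\varphi(s')|\le\sup_j\frac j{j+1}|s_j-s_j'|$. This supremum is attained, which gives part 1.

A coordinate with $|s_j|\le1/j$ makes no contribution to $\varphi_0(s+\xi)$. On the set in part 3, $\varphi$ is therefore a convolution in $\mathbf R^J$ with a smooth compactly supported kernel. For the same reason $\varphi=0$ on $K$, and for $s\in K$ we have $\frac{j}{j+1}(t-4/j)\le\varphi(s\pm te_j)\le t$. ■

**Theorem 16** *Let $X$ be separable and infinite dimensional. There are maximal monotone operators $T_1,T_2:X\to X^*$, both Lipschitz, $C^\infty$ and strictly monotone, with the following properties.*

1. *At every $z\in\operatorname{Graph}T_1$ we have $C_{T_1}(z)=\{z\}$, while $\partial\mathcal F_{T_1}(z)$ is infinite dimensional.*
2. *At every $z\notin\operatorname{Graph}T_2$ we have $C_{T_2}(z)=\emptyset$. Thus (1) fails throughout $\operatorname{dom}\partial\mathcal F_{T_2}\setminus\operatorname{Graph}T_2$, and this set is nonempty.*

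**Proof.** Let $H$ be a Hilbert space with orthonormal basis $(e_{n,j})_{n\ge1,\,j\ge0}$. For $u\in H$ write $u_n:=(u_{n,j})_{j\ge1}\in\ell_2$, omitting the coordinate $u_{n,0}$, and put $\varphi_n(u):=2^{-n}\varphi(2^nu_n)$. Let $(y_n)$ list the vectors $\pm e_{i,j}$, each infinitely often. Define

$$S_1u:=u+2\sum_n\varphi_n(u)e_{n,0},\qquad S_2u:=u+\sum_n2^{-n}\varphi_n(u)y_n .$$

For $u,v\in H$ let $\Delta_n:=\varphi_n(u+v)-\varphi_n(u)$. Then $|\Delta_n|\le\|v_n\|$, with strict inequality if $v_n\ne0$. Hence $S_1$ is Lipschitz, and for $v\ne0$

$$\langle v,S_1(u+v)-S_1u\rangle=\sum_n\big\{(v_{n,0}+\Delta_n)^2+\|v_n\|^2-\Delta_n^2\big\}>0 .$$

By the Cauchy–Schwarz inequality, $S_2-I$ has Lipschitz constant at most $1/\sqrt3$. So $S_2$ is strictly monotone and $2$-Lipschitz.

By Markushevich's theorem, $X$ has a biorthogonal system $(b_{n,j},b_{n,j}^*)_{n\ge1,\,j\ge0}$ whose functionals separate points. Rescale it so that $\|b^*_{n,j}\|\le4^{-n-j}$. Then

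$$Lx:=\sum_{n,j}\langle x,b_{n,j}^*\rangle e_{n,j}$$

defines a compact injective operator $L:X\to H$, with $Lb_{n,j}=e_{n,j}$ and $L^*e_{n,j}=b^*_{n,j}$. Put $T_i:=L^*S_iL$. These maps are Lipschitz and strictly monotone. Being continuous and everywhere defined, they are maximal monotone.

For $j\ge1$ we have

$$|2^n(Lx)_{n,j}|\le1/j\quad\text{whenever }2^{n+j}\ge\|x\|.\tag{8}$$

So on any ball of $X$, all but finitely many of the functions $\varphi_n\circ L$ vanish, and the rest are smooth functions of finitely many coordinates. Thus $T_1$ and $T_2$ are $C^\infty$. By (8) and Lemma 15, if $2^n\ge\|x\|$ and $0\le t\le1$ then

$$\varphi_n(Lx)=0,\qquad\lim_j\varphi_n(Lx\pm2^{-n}te_{n,j})=2^{-n}t.\tag{9}$$

*The operator $T_1$.* Let $z=(x,T_1x)$. Strict monotonicity gives $C_{T_1}(z)=\{z\}$. Fix any $n$ with $2^n\ge\|x\|$, and let $v_j^\pm:=2^{-n}(-b_{n,0}\pm b_{n,j})$. By (9) there are numbers $\theta_j^\pm\to1$ with

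$$T_1(x+v_j^\pm)-T_1x=2^{-n}\big((2\theta_j^\pm-1)b^*_{n,0}\pm b^*_{n,j}\big).$$

The graph points $m_j^\pm:=(x+v_j^\pm,T_1(x+v_j^\pm))$ therefore satisfy

$$q(m_j^\pm-z)=4^{-n}(2-2\theta_j^\pm)\to0,\qquad\tfrac12(m_j^++m_j^-)\to z+2^{-n}(-b_{n,0},b^*_{n,0}).$$

By Lemma 2 this limit lies in $\partial\mathcal F_{T_1}(z)$. Since this holds for all large $n$, part 1 follows.

*The operator $T_2$.* Suppose $m=(x,T_2x)\in C_{T_2}(z)$ and write $z-m=(h,h^*)$. By (3), every graph point $m'$ satisfies $q(z-m)\le q(z-m')$, that is, $[z-m,m'-m]\le q(m'-m)$. Hence

$$\langle h,T_2(x+v)-T_2x\rangle+\langle v,h^*\rangle\le2\|Lv\|^2\quad\text{for all }v\in X.\tag{10}$$

Fix $n$ with $2^n\ge\|x\|$ and let $0<t\le1$. Add the two instances of (10) with $v=\pm2^{-n}tb_{n,j}$. The terms linear in $v$ cancel. Letting $j\to\infty$ and using (9), we obtain

$$2\cdot4^{-n}t\,\langle Lh,y_n\rangle\le4\cdot4^{-n}t^2 .$$

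Letting $t\downarrow0$ gives $\langle Lh,y_n\rangle\le0$ for all large $n$. By the choice of $(y_n)$ we get $Lh=0$, so $h=0$. Now (10) forces $h^*=0$. Thus $z=m$ lies in the graph.

Finally, $T_2$ is not affine, since $T_20=0$ and

$$T_2(2^{-n}b_{n,j})+T_2(-2^{-n}b_{n,j})\to2\cdot4^{-n}L^*y_n\ne0\quad\text{as }j\to\infty.$$

So its closed graph is a proper subset of the convex set $\operatorname{dom}\mathcal F_{T_2}$. By the Brøndsted–Rockafellar theorem, $\operatorname{dom}\partial\mathcal F_{T_2}$ is dense in that set, and hence contains points off the graph. ■

**Remark 17** The exceptional set in Theorem 12 can be dense. Since $S_1-I$ is bounded, $\mathcal F_{S_1}$ is finite on $H\times H$. Yet the computation made for $T_1$ shows that (1) fails at $(u,S_1u)$ for every finitely supported $u\in H$.

**Remark 18** Theorem 5 cannot be restated using only weak limits of bounded maximising sequences. As $L$ is compact, $T_1$ maps weakly convergent sequences to norm convergent ones. By strict monotonicity, every bounded maximising sequence in (3) at a point $z\in\operatorname{Graph}T_1$ therefore converges weakly to $z$.

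## 6 A Characterisation of Separability

In a separable space, Theorem 14 prevents the two kinds of failure in Theorem 16 from occurring for the same operator. In a nonseparable space they can occur together. The mechanism is the one that makes the norm of $\ell_1(\Gamma)$ nowhere Gâteaux differentiable for uncountable $\Gamma$ (see [10]): every point leaves some coordinate unused.

We use the following theorem of Lindenstrauss [9]. If $X$ is reflexive and $Y\subseteq X$ and $Z\subseteq X^*$ are separable subspaces, there is a norm one projection $P$ on $X$ with separable range such that $P$ fixes $Y$ and $P^*$ fixes $Z$ pointwise. We record a standard consequence.

**Lemma 19** *Let $X$ be nonseparable. There are bounded projections $(Q_\alpha)_{\alpha<\omega_1}$ on $X$, with infinite dimensional ranges, such that $Q_\alpha Q_\beta=0$ for $\alpha\ne\beta$. Moreover, for each $(x,x^*)\in E$ we have $Q_\alpha x=0$ and $Q_\alpha^*x^*=0$ for all sufficiently large $\alpha$.*

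**Proof.** By reflexivity, the adjoint of a projection with separable range also has separable range. Transfinite induction therefore gives norm one projections $(P_\alpha)_{\alpha<\omega_1}$ with separable ranges such that $P_\alpha X$ and $P_\alpha^*X^*$ increase with $\alpha$ and $\dim(P_{\alpha+1}X/P_\alpha X)=\infty$. Then $P_\alpha P_\beta=P_\beta P_\alpha=P_\alpha$ for $\alpha\le\beta$. Put $Q_\alpha:=P_{\alpha+1}-P_\alpha$.

Given $x$, let $y$ be a weak cluster point of the net $(P_\alpha x)$. Then $P_\beta y=P_\beta x$ for every $\beta$. The subspace $\bigcup_\alpha P_\alpha X$ is closed, because every sequence in it lies in a single $P_\alpha X$. So it contains $y$, and $P_\beta x=y$ for all large $\beta$. The same argument applies to the adjoints. ■

**Theorem 20** *Let $X$ be nonseparable.*

1. *There is a proper lower semicontinuous convex function $f$ on $X$ such that, for $T=\partial f$, formula (1) fails at every point of $\operatorname{dom}\partial\mathcal F_T$.*
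2. *There is a continuous convex function $f_2$ on $X$ such that $\mathcal F_{\partial f_2}$ is finite everywhere and (1) fails on a nonempty relatively open subset of $\operatorname{Graph}\partial f_2$.*

**Proof.** Apply Proposition 7 in each space $Q_\alpha X$ to obtain $g_\alpha$, $w_\alpha$ and $k_{\alpha,j}^\pm$. We identify $(Q_\alpha X)^*$ with $Q_\alpha^*X^*$. The function

$$f(x):=\sum_{\alpha<\omega_1}g_\alpha(Q_\alpha x)\in[0,+\infty]$$

is convex and lower semicontinuous, with $f(0)=0$. Let $T=\partial f$.

For each $\alpha$, the space $E$ is the direct sum of

$$E_\alpha:=Q_\alpha X\times Q_\alpha^*X^*\qquad\text{and}\qquad E_\alpha':=\ker Q_\alpha\times\ker Q_\alpha^*,$$

and $[E_\alpha,E'_\alpha]=0$. We have $f(u+v)=g_\alpha(u)+f(v)$ for $u\in Q_\alpha X$ and $v\in\ker Q_\alpha$. Hence $T$ is the direct sum of $\partial g_\alpha$ and $T'_\alpha:=\partial(f|_{\ker Q_\alpha})$, and the supremum in (3) splits into two independent suprema. For $z\in E_\alpha'$ this gives

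$$\partial\mathcal F_T(z)=\partial\mathcal F_{\partial g_\alpha}(0)+\partial\mathcal F_{T'_\alpha}(z),\qquad C_T(z)=C_{\partial g_\alpha}(0)+C_{T'_\alpha}(z),\tag{11}$$

where the first summands lie in $E_\alpha$ and the second in $E'_\alpha$.

Given $z\in\operatorname{dom}\partial\mathcal F_T$, Lemma 19 provides $\alpha$ with $z\in E_\alpha'$. By (11), some subgradient at $z$ has $E_\alpha$-component $w_\alpha$. Every point of $\overline{\operatorname{co}}\,C_T(z)$ has its $E_\alpha$-component in $\overline{\operatorname{co}}\,C_{\partial g_\alpha}(0)$, which does not contain $w_\alpha$. This proves part 1.

For part 2, choose $R>1$ so that the set

$$\Gamma:=\{\alpha\mid\|k^\pm_{\alpha,j}\|\le R-1\text{ for all }j\}$$

is uncountable, the norms being taken in $E$. Define

$$f_1(x):=\inf_y\{f(y)+R\|x-y\|\},\qquad\psi(x):=(\|x\|-R)_+^2,\qquad f_2:=f_1+\psi .$$

The function $f_2$ is continuous and $f_2^*$ is finite, so $\mathcal F_{\partial f_2}$ is finite. Since $f_1^*=f^*$ on the ball of radius $R$,

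$$x^*\in\partial f_1(x)\iff x^*\in\partial f(x)\qquad\text{when }\|x^*\|<R.\tag{12}$$

Thus $\operatorname{Graph}\partial f_2$ coincides with $M=\operatorname{Graph}\partial f$ in the open ball of radius $R$ in $E$. In particular it contains $0$.

Let $z=(x,x^*)\in\operatorname{Graph}\partial f_2$ with $\|z\|<1$, and pick $\alpha\in\Gamma$ with $z\in E'_\alpha$. The points $z+k^\pm_{\alpha,j}$ belong to $M$ and have norm less than $R$, so they belong to $\operatorname{Graph}\partial f_2$. By Lemma 2, $z+w_\alpha\in\partial\mathcal F_{\partial f_2}(z)$. By (11), $z+w_\alpha\notin\overline{\operatorname{co}}\,C_T(z)$. It remains to check that $C_{\partial f_2}(z)\subseteq C_T(z)$.

Let $(a,a^*)\in C_{\partial f_2}(z)$, and write $a^*=b^*+c^*$ with $b^*\in\partial f_1(a)$ and $c^*\in\partial\psi(a)$. Then

$$0=\langle a-x,b^*-x^*\rangle+\langle a-x,c^*\rangle\ge\psi(a)-\psi(x)=\psi(a).$$

So $\|a\|\le R$, $c^*=0$ and $a^*\in\partial f_1(a)$. Consequently

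$$0=\langle a-x,a^*-x^*\rangle=\{f_1(a)+f_1^*(x^*)-\langle a,x^*\rangle\}+\{f_1(x)+f_1^*(a^*)-\langle x,a^*\rangle\}.$$

Both braces are nonnegative, so $x^*\in\partial f_1(a)$. By (12) we also have $x^*\in\partial f(a)$, and hence $f(a)=\langle a,x^*\rangle-f^*(x^*)=f_1(a)$. Since $f_1\le f$, it follows that $a^*\in\partial f(a)$. Thus $(a,a^*)\in C_T(z)$. ■

**Corollary 21** *For a reflexive Banach space $X$ the following are equivalent.*

1. *$X$ is separable.*
2. *For every maximal monotone $T$ on $X$, formula (1) holds at some point of $\operatorname{dom}\partial\mathcal F_T$.*
3. *For every maximal monotone $T$ on $X$ with $\mathcal F_T$ finite everywhere, (1) holds on a dense subset of $M$.*
4. *For every maximal monotone $T$ on $X$ with $\operatorname{int}\operatorname{dom}\mathcal F_T\neq\emptyset$, formula (2) holds on $M$ outside a $\sigma$-porous set.*

**Proof.** Statement 1 implies statement 2 by Theorem 14, and statement 4 by Theorem 12. Statement 4 implies statement 3 by Baire's theorem. By Theorem 20, each of statements 2 and 3 implies statement 1. ■

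**Question:** If $X$ is nonseparable and $T$ is maximal monotone with $\mathcal F_T$ finite everywhere, must (1) hold at one point of the graph at least?

## 7 Conclusion

For maximal monotone operators on a reflexive space, approximate contact points always determine the subdifferential of the Fitzpatrick function on the graph. Exact contact points do so for all operators only in finite dimensions. In separable spaces they do so at most graph points when the domain of the Fitzpatrick function has an interior, and the examples show that neither of these two hypotheses can be dropped. Reflexivity enters the positive results through Lemma 4 and the identification of $E^*$ with $E$; we have not treated nonreflexive spaces.
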